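# Benign Overfitting in Classification from Two Unlabeled Datasets: Risk Correction Is Bayes-Consistent up to a Random Intercept

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk correction keeps the two partial empirical risks of unlabeled-unlabeled (UU) classification from going negative. Its consistency theory covers models so restricted that the correction is eventually never used. We ask what the corrected risk selects when the model is unrestricted and the correction is fully active. We study minimum-norm minimizers under the logistic loss, for Matérn-type kernels and for ReLU networks of any fixed depth, in any fixed dimension. Suppose that the classes overlap and that each also occupies a region of its own. We prove that the minimizer learns the Bayes log-odds *plus a random intercept*. This intercept does not vanish with more data, so the standard two-term correction is inconsistent. Correcting the *sum* of the partial risks, or refitting the intercept, gives Bayes consistency with no tuning parameter, although the training risk is below the Bayes risk by a constant. We also find the limit law of the time at which kernel gradient flow reaches negative risk, and we show that consistency fails for Sobolev kernels when the classes overlap uniformly.

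## 1 Introduction

When labels are unavailable, a binary classifier can still be trained from two unlabeled (U) datasets with different known class priors. Lu et al. (2019) did so by minimizing an unbiased risk estimator. That estimator has negative terms, and flexible models drive it below zero and overfit. Building on Kiryo et al. (2017), Lu et al. (2020) passed each of its two partial risks through a non-negative *correction function*, and obtained large gains with deep networks trained on the logistic loss.

However, their estimation error bound does not describe this situation. It assumes that both partial risks are bounded away from zero on a class of bounded functions. If the Rademacher complexity of that class vanishes, then with probability tending to one the corrected and unbiased estimators coincide on the whole class. Recent analyses of risk correction follow the same pattern (Su et al., 2026; Wang et al., 2026).

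In this paper, we remove the restriction on the model. The corrected risk can then be made zero even though the Bayes risk is positive, and we ask: *what does the smallest model with zero corrected risk learn?*

Results on supervised learning suggest that it should be inconsistent. In fixed dimension, minimum-norm kernel interpolation is inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022). Haas et al. (2023) extended this, for the squared loss and a range of Sobolev spaces, to all estimators of comparable norm whose training risk is below the Bayes risk by a constant. Their consistent alternatives use specially designed kernels and activations. UU classification turns out to behave differently, provided that the classes have *anchor regions* where only one class occurs:

- Correcting the sum of the partial risks is Bayes-consistent for standard kernel norms and for the weight norm of deep ReLU networks (Theorem 5).
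- Correcting the two partial risks separately yields the Bayes log-odds plus a non-vanishing random intercept. For kernels and two-layer networks we identify its limit law. A one-dimensional refit removes it (Theorem 6 and Corollary 7).
- Under kernel gradient flow, the training risk crosses zero at a time of order $n$ while the test risk stays at the Bayes risk (Theorem 8).

Some condition of this kind is needed, as Theorem 9 shows.

Anchor regions were introduced to estimate class priors and noise rates (Scott, 2015; Liu and Tao, 2016). Here the priors are known, and the anchors serve another purpose. Fitting to a prescribed training risk is related to the discrepancy principle (see Celisse and Wahl, 2021), to flooding (Ishida et al., 2020) and to noise-bounded losses (Toner and Storkey, 2023). The discrepancy principle and noise-bounded losses aim at the true noise level, whereas our level, zero, is strictly below it. Splitting a solution into a signal and a harmless remainder is a familiar idea (e.g., Haas et al., 2023). Our remainder is not a collection of narrow spikes but one fixed random function multiplied by $\sqrt n$.

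**Organization.** Sec. 2 gives the setting, Sec. 3 the results, and Sec. 4 the conclusions. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Learning from two sets of U data

Let $\mathcal X\subset\mathbb R^D$ be compact. Let $P_{\rm p},P_{\rm n}$ be the class-conditional distributions, with supports $S_+,S_-$, and let $\pi\in(0,1)$ be the test prior. Put
$$\mu_+=\pi P_{\rm p},\qquad \mu_-=(1-\pi)P_{\rm n},\qquad \mu=\mu_++\mu_-,\qquad \eta=d\mu_+/d\mu .$$
We write $Q\phi=\int\phi\,dQ$, $z^\pm=\max(\pm z,0)$, $\sigma(z)=1/(1+e^{-z})$ and $\ell(z)=\log(1+e^{-z})$. The partial risks and the risk are
$$R_\pm(g)=\mu_\pm\ell(\pm g),\qquad R=R_++R_- .$$
The Bayes risk $R^*$ is attained by $g^*=\log(\eta/(1-\eta))\in[-\infty,\infty]$. If $R(g_n)\to R^*$, the classification error of $g_n$ tends to the Bayes error (Bartlett et al., 2006).

We observe independent i.i.d. samples of sizes $n,n'$ from
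$$P=\theta P_{\rm p}+(1-\theta)P_{\rm n},\qquad P'=\theta'P_{\rm p}+(1-\theta')P_{\rm n},$$
where $0<\theta'<\theta<1$ and $n'/n\to\rho\in(0,\infty)$. Their empirical measures are $\hat P,\hat P'$. With
$$(a,b,c,d)=\frac{\big((1-\theta')\pi,\ \theta'(1-\pi),\ (1-\theta)\pi,\ \theta(1-\pi)\big)}{\theta-\theta'},$$
the signed measures $\hat\mu_+=a\hat P-c\hat P'$ and $\hat\mu_-=d\hat P'-b\hat P$ are unbiased for $\mu_\pm$. Let $\hat R_\pm(g)=\hat\mu_\pm\ell(\pm g)$ and $\hat R_{\rm uu}=\hat R_++\hat R_-$.

A *consistent correction function* is Lipschitz, non-negative, and equal to the identity on $[0,\infty)$. For any such $f,f_1,f_2$, we consider
$$\hat R_{\rm cc}=f_1(\hat R_+)+f_2(\hat R_-),\qquad \hat R_{\rm pl}=f(\hat R_++\hat R_-).$$
The first is the estimator of Lu et al. (2020). We call the second the *pooled* correction.

Except in Theorem 9, we assume:

- **Overlap:** $R^*>0$, that is, $\mu(0<\eta<1)>0$.
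- **Anchors:** $A_+=S_+\setminus S_-$ and $A_-=S_-\setminus S_+$ are infinite sets.

For non-atomic distributions, the second condition says only that neither support contains the other. No smoothness of $\eta$ is assumed.

### 2.2 Models and minimum-norm solutions

**Definition 1 (Admissible model).** Let $\mathcal G$ be a dense linear subspace of $C(\mathcal X)$ containing the constants, and let $N:\mathcal G\to[0,\infty)$. Let $B$ be the uniform closure of $\{N\le1\}$. The pair $(\mathcal G,N)$ is *admissible* if:

1. $N(tg)=|t|N(g)$, and $N(g+h)^q\le N(g)^q+N(h)^q$ for some $q\in(0,1]$.
2. $B$ is compact in $C(\mathcal X)$ and is a Donsker class for $P$ and $P'$.
3. For every $x\in\mathcal X$ and every neighborhood of $x$, $B$ contains a *bump* $\psi\ge0$ with $\psi(x)>0$ that vanishes outside the neighborhood.

**Lemma 2.** *The following models are admissible.*

*(a) With $q=1$, the reproducing kernel Hilbert space (RKHS) of a continuous kernel on $\mathcal X$, provided it contains the restrictions of all smooth functions. Laplace and Matérn kernels are examples.*

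*(b) With $q=2/m$, the ReLU networks $g(x)=W_m\,\mathrm{relu}(\cdots\mathrm{relu}(W_1(x,1)))$ of depth $m\ge2$ and arbitrary finite widths, where $N(g)$ is the infimum of $\prod_j\|W_j\|_F$ over all representations of $g$.*

In (b), minimizing $N$ is equivalent to minimizing the weight-decay penalty $\sum_j\|W_j\|_F^2$, whose infimum is $mN(g)^{2/m}$.

**Definition 3 (Minimum-norm solution).** Fix an admissible model and a positive sequence $\epsilon_n\to0$. For $J\in\{\hat R_{\rm cc},\hat R_{\rm pl}\}$, a *minimum-norm solution* is any measurable choice of $\hat g\in\mathcal G$ with
$$J(\hat g)=0,\qquad N(\hat g)\le(1+\epsilon_n)\inf\{N(g):J(g)=0\}.$$
If $J$ has no zero, $\hat g$ is arbitrary. We denote these solutions by $\hat g_{\rm cc}$ and $\hat g_{\rm pl}$.

Since $J\ge0$, its zeros are global minimizers. Each of them has $\hat R_{\rm uu}\le0<R^*$, so it overfits by a constant amount.

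## 3 Fully Active Risk Correction

### 3.1 Where does the missing risk go?

To reach zero, a model must remove $R^*$ from its training risk. Memorizing individual points is one way, but there is a cheaper one. On $A_-$ the measure $\mu_+$ vanishes, while $\hat\mu_+$ is signed noise of size $n^{-1/2}$. Lowering $g$ by order $\sqrt n$ on a patch of $A_-$ where this noise is negative reduces $\hat R_+$ by a constant. The test risk does not increase, because all points there are negative.

We now make this precise. Let $\bar N(h)=\inf\{t>0:h\in tB\}$, and define the cone of harmless directions
$$\mathcal K=\{h:\ \bar N(h)<\infty,\ \ h\ge0\text{ on }S_+,\ \ h\le0\text{ on }S_-\}.$$
Let $G,G'$ be independent Brownian bridges for $P,P'$. Thus $G$ is centered Gaussian with covariance $P(\phi\psi)-P\phi\,P\psi$, and likewise for $G'$. Put
$$\xi_+=aG-c\rho^{-1/2}G',\qquad \xi_-=d\rho^{-1/2}G'-bG,$$
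$$U_\pm(h)=-\xi_\pm(h^\mp),\qquad U=U_++U_- .$$
The quantity $U_\pm(h)$ is the training risk saved by adding $\sqrt n\,h$.

**Lemma 4.** *The samples can be coupled with $(G,G')$, without changing their law at any $n$, so that the following hold almost surely.*

*(a) For every $C$, the maps $U_\pm$ are positively homogeneous and uniformly continuous on $CB$, and*
$$\sup_{g\in C\sqrt nB}\big|\hat R_\pm(g)-R_\pm(g)+U_\pm(g/\sqrt n)\big|\to0. \tag{1}$$

*(b) There is a finite random $\Gamma$ such that $|U_\pm|\le\Gamma\bar N$ and $|\hat R_\pm(g)-R_\pm(g)|\le\Gamma\max\{1,\bar N(g)\}/\sqrt n$ for all $n,g$.*

*(c) If $N(g_n)=O(\sqrt n)$ and $\hat R_{\rm uu}(g_n)$ is bounded above along a subsequence, then $g_n/\sqrt n$ converges uniformly to some $h\in\mathcal K$ along a further subsequence.*

*(d) The maps $U_\pm$ are additive on $\mathcal K$. For all $r_+,r_->0$, some $h\in\mathcal K$ has $U_\pm(h)=r_\pm$.*

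The following random quantities are therefore positive and finite:
$$Z=\max_{h\in\mathcal K\cap B}U(h),\qquad \Psi(r_+,r_-)=\inf\{\bar N(h):h\in\mathcal K,\ U_\pm(h)\ge r_\pm\}.$$

### 3.2 Theoretical analysis

**Pooled correction.** Removing a total risk $r$ costs a norm of about $\sqrt n\,r/Z$. Minimizing the norm therefore minimizes the *true* risk.

**Theorem 5 (Benign overfitting).** *With probability tending to one, $\hat R_{\rm pl}$ has a zero. Moreover,*
$$R(\hat g_{\rm pl})\xrightarrow{p}R^*,\qquad N(\hat g_{\rm pl})/\sqrt n\xrightarrow{d}R^*/Z .$$

**Two-term correction.** Now the two partial risks are removed in different regions, at different random costs. Let $r(\tau)=(r_+(\tau),r_-(\tau))$, where $r_\pm(\tau)=R_\pm(g^*+\tau)$. The ratio $r_-/r_+$ is a continuous increasing bijection from $\mathbb R$ to $(0,\infty)$, so we can define $\hat\tau$ by
$$r_-(\hat\tau)/r_+(\hat\tau)=R_-(\hat g_{\rm cc})/R_+(\hat g_{\rm cc}).$$

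**Theorem 6 (Random intercept).** *With probability tending to one, $\hat R_{\rm cc}$ has a zero. Moreover:*

*(a) $\hat\tau=O_p(1)$, $\ R(\hat g_{\rm cc}-\hat\tau)\xrightarrow{p}R^*$, and $N(\hat g_{\rm cc})/\sqrt n\xrightarrow{d}\min_\tau\Psi(r(\tau))$.*

*(b) If $q=1$, the minimizer $\tau^\star$ of $\Psi(r(\tau))$ is almost surely unique, and $\hat\tau\xrightarrow{d}\tau^\star$.*

*(c) For every $T$, both $\liminf_n\Pr(\hat\tau>T)$ and $\liminf_n\Pr(\hat\tau<-T)$ are positive. Consequently, for every $\epsilon>0$, the classification error of $\hat g_{\rm cc}$ is at least*
$$\max\{\mu_-(\eta>0),\ \mu_+(\eta<1)\}-\epsilon$$
*with a probability whose limit inferior is positive.*

The maximum in (c) is the error of assigning one label to the entire overlap. It exceeds the Bayes error unless $\eta=1/2$ almost everywhere on $\{0<\eta<1\}$. The limits in (a) and (b) do not depend on $f_1,f_2$, so the ReLU, absolute value and leaky ReLU corrections all share them.

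**Corollary 7 (Refitting the intercept).** *Let $\hat\beta$ minimize $\hat R_{\rm uu}(\hat g_{\rm cc}-\beta)$ over $\beta\in\mathbb R$, on the same U data. Then $R(\hat g_{\rm cc}-\hat\beta)\xrightarrow{p}R^*$.*

**Training dynamics.** Let $\mathcal G$ be an RKHS as in Lemma 2(a), and suppose $\theta'\le\pi\le\theta$. Then $a\ge b$ and $d\ge c$. Since $\ell(-z)=\ell(z)+z$, the function $\hat R_{\rm uu}$ is convex. Consider
$$\dot g_t=-\nabla\hat R_{\rm uu}(g_t),\qquad g_0=0,\qquad T_n=\inf\{t:\hat R_{\rm uu}(g_t)\le0\}.$$
Until $T_n$, this is also the gradient flow of $\hat R_{\rm pl}$, which reaches a global minimum at that time.

**Theorem 8 (Zero crossing).** *Uniformly for $s$ in compact subsets of $(0,\infty)$,*
$$\hat R_{\rm uu}(g_{ns})\xrightarrow{d}R^*-sZ^2,\qquad R(g_{ns})\xrightarrow{p}R^* .$$
*Moreover, $T_n/n\xrightarrow{d}R^*/Z^2$ and $R(g_{T_n})\xrightarrow{p}R^*$.*

Lu et al. (2020) observed that negative training risk tends to occur together with rising test error. In the present limit the two events separate. The training risk passes every fixed negative level before the test risk deteriorates.

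**Without anchors.** When there is no harmless region, even a shift cannot restore consistency.

**Theorem 9 (Inconsistency under uniform overlap).** *Let $\mathcal X=[0,1]^D$, and let $N$ be a norm equivalent to that of the Sobolev space $\mathcal G=H^k$, with integer $k>D/2$. Suppose that $\mu$ has a density bounded above and away from zero, and that $\eta$ is bounded away from $0$ and $1$. Let $\hat g$ be $\hat g_{\rm cc}$ or $\hat g_{\rm pl}$. For every $\delta>0$ there is $\epsilon>0$ such that*
$$\liminf_n\Pr\Big(\inf_{\beta\in\mathbb R}R(\hat g-\beta)\ge R^*+\epsilon\Big)\ge1-\delta .$$

## 4 Conclusions

We determined what corrected UU learning converges to when the correction is fully active. Anchor regions absorb the overfitting as overconfidence on points whose class is certain. This makes the pooled correction Bayes-consistent and leaves the two-term correction with a random intercept, which can be refitted.

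The results are asymptotic and concern the full-batch logistic risk. For deep networks they describe minimum-norm solutions, not the output of stochastic optimization. We have not settled the intermediate case in which $\eta$ approaches $0$ or $1$ without an anchor region.

## Appendix A: Proofs

We use four standard facts.

- **Donsker permanence.** For uniformly bounded classes, the Donsker property is preserved by subsets, uniform closures, symmetric convex hulls, and Lipschitz functions of finitely many classes (van der Vaart and Wellner, 1996, Sec. 2.10).
- **Skorokhod coupling.** If measurable functions of the samples converge in law in a Polish space, then copies of the samples exist for which they converge almost surely (Kallenberg, 2002, Ch. 6).
- **Slepian's inequality.** A centered Gaussian vector in $\mathbb R^j$ with positive variances and non-positive covariances lies in $[0,\infty)^j$ with probability at most $2^{-j}$.
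- **Poincaré–Miranda theorem.** Two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second has opposite signs on the other pair.

### A.1 Proof of Lemma 2

(a) The unit ball is bounded, equicontinuous and weakly compact, hence compact in $C(\mathcal X)$. The feature map is a bounded random element of a separable Hilbert space, so the Hilbert-space central limit theorem gives the Donsker property. Smooth functions supply density, constants and bumps.

(b) The rescaling arguments are as in Neyshabur et al. (2015). Rescale the layers of each of two networks to have equal Frobenius norms, and run the networks in parallel. The squared norms add in every layer, which gives condition 1 with $q=2/m$.

Networks with $N\le1$ are uniformly bounded and 1-Lipschitz, so $B$ is compact. Let $B_m$ be the set of depth-$m$ networks whose layers all have norm at most one. Its closure is $B$. An element of $B_m$ has the form
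$$\sum_j v_j\|w_j\|\,\mathrm{relu}(g_j),\qquad g_j\in B_{m-1},\qquad \sum_j|v_j|\|w_j\|\le1,$$
where $v=W_m$ and the $w_j$ are the rows of $W_{m-1}$. Since $B_1$ is a bounded class of affine functions, induction and Donsker permanence give condition 2.

For $m=2$, $N$ is the infimum of $\sum_j|v_j|\|w_j\|$. By Taylor's formula, $\cos(\omega\cdot x+\beta)$ is on $\mathcal X$ an integral of ReLU units with total weight $O(1+\|\omega\|^2)$. By Fourier inversion, every smooth compactly supported function is therefore a uniform limit on $\mathcal X$ of networks with bounded $N$ (cf. Bach, 2017). This gives density and bumps. Constants come from the input coordinate $1$. Finally, $g=\mathrm{relu}(g)-\mathrm{relu}(-g)$ adds a layer while at most doubling $N$, which covers $m>2$. ∎

### A.2 Proof of Lemma 4

Put $\ell_\varepsilon(z)=\varepsilon\ell(z/\varepsilon)$ and $\ell_0(z)=z^-$. Then
$$|\ell_\varepsilon(z)-\ell_{\varepsilon'}(z')|\le|z-z'|+|\varepsilon-\varepsilon'|\log2 .$$
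Hence $\mathcal F=\{\ell_\varepsilon(h):\varepsilon\in[0,1],\ h\in B\}$ is compact in $C(\mathcal X)$ and Donsker. The processes $\xi_{n,\pm}=\sqrt n(\hat\mu_\pm-\mu_\pm)$ thus converge jointly in law to $\xi_\pm$ in the Polish space $C(\mathcal F)$. Couple them so that the convergence is almost sure.

As limits of $\xi_{n,\pm}$, the processes $\xi_\pm$ extend linearly to the span of $\mathcal F$ and depend only on values on $S_+\cup S_-$.

(a), (b) For $t\ge\max\{1,\bar N(g)\}$,
$$\hat R_\pm(g)-R_\pm(g)=\frac t{\sqrt n}\,\xi_{n,\pm}\big(\ell_{1/t}(\pm g/t)\big).$$
This gives (b) with $\Gamma=\sup_{n,\pm}\sup_{\mathcal F}|\xi_{n,\pm}|$. For (a), take $t=C\sqrt n$ and use the uniform continuity of $\xi_\pm$ on $\mathcal F$.

(c) Compactness of $B$ gives a uniform limit $h$ along a subsequence. By (b), $R(g_n)$ is bounded along it. Since $R_\pm(g_n)\ge\sqrt n\,\mu_\pm((g_n/\sqrt n)^\mp)$, we obtain $\mu_\pm(h^\mp)=0$. Continuity of $h$ gives $h\in\mathcal K$.

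(d) For $h\in\mathcal K$, we have $h^\pm=\pm h\,1_{S_\pm}$ on $S_+\cup S_-$. This proves additivity.

For any $j$, choose bumps $\psi_1,\dots,\psi_j$ at distinct points of $A_-$, with disjoint supports that miss $S_+$. The variables $\xi_+(\psi_i)$ have positive variances. For $i\ne l$, their covariances are
$$-a^2P\psi_i\,P\psi_l-c^2\rho^{-1}P'\psi_i\,P'\psi_l\le0 .$$
By Slepian's inequality, they are all non-negative with probability at most $2^{-j}$. Since $j$ is arbitrary, almost surely some such bump $\psi$ has $\xi_+(\psi)<0$. Then $-\psi\in\mathcal K$, $U_+(-\psi)>0$ and $U_-(-\psi)=0$.

Symmetrically, some bump on $A_+$ has $U_->0=U_+$. Positive combinations of these two elements prove (d). ∎

Throughout A.3–A.6 we use this coupling and, unless probabilities appear, argue on a fixed outcome. Note that $\bar N\le N$, that $\bar N$ satisfies condition 1, and that $\bar N$ is lower semicontinuous under uniform convergence. Since $\ell$ is decreasing,
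$$R_\pm(g+h)\le R_\pm(g)\qquad\text{for all }h\in\mathcal K. \tag{2}$$

### A.3 Proof of Theorem 5

We first prove two lemmas. The first constructs exact zeros, and so applies to every correction function.

**Lemma 10.** *Let $g_1\in\mathcal G$ and $h\in\mathcal K$. If $U_\pm(h)>R_\pm(g_1)$ for both signs, then for large $n$ there is $g_n\in\mathcal G$ with*
$$\hat R_+(g_n)=\hat R_-(g_n)=0,\qquad \limsup N(g_n)/\sqrt n\le\bar N(h).$$
*If only $U(h)>R(g_1)$, the same holds with $\hat R_{\rm uu}(g_n)=0$ in place of the two equations.*

*Proof.* Choose $h_n\in\mathcal G$ with $N(h_n)\le\bar N(h)$ and $\|h_n-h\|_\infty\le1/n$. For a constant $M\ge\|g_1\|_\infty$, put
$$g_{t,\beta}=t(g_1+\sqrt n\,h_n)+\beta,\qquad (t,\beta)\in[0,1]\times[-M,M].$$
Uniformly on this rectangle, $N(g_{t,\beta})\le\sqrt n(\bar N(h)+o(1))$. By (1), also uniformly,
$$\hat R_\pm(g_{t,\beta})=R_\pm(tg_1+\beta+t\sqrt n\,h)-tU_\pm(h)+o(1). \tag{3}$$

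For the second claim, $\hat R_{\rm uu}(g_{0,0})=\log2$, while $\hat R_{\rm uu}(g_{1,0})<0$ eventually by (2) and (3). The intermediate value theorem applies.

For the first claim, consider $\min(\hat R_+,\hat R_-)$ and $\hat R_+-\hat R_-$ on the rectangle.

- At $t=0$, the partial risks are $\pi\ell(\beta)$ and $(1-\pi)\ell(-\beta)$, so the minimum is positive.
- At $t=1$, (2) and (3) give $\hat R_+<0$ for $\beta\ge0$ and $\hat R_-<0$ for $\beta\le0$, for large $n$. So the minimum is negative.
- At $\beta=M$, we have $\hat R_+\le\log2+|U_+(h)|+o(1)$. The function $h$ vanishes on $O=S_+\cap S_-$, and $\mu_\pm(O)>0$ by overlap. Hence $\hat R_-\ge\mu_-(O)(M-\|g_1\|_\infty)-|U_-(h)|-o(1)$. For large fixed $M$, the difference is negative.
- At $\beta=-M$, the difference is positive by symmetry.

The Poincaré–Miranda theorem gives a point where the minimum and the difference both vanish. ∎

**Lemma 11.** *(a) The functions $r_\pm$ are finite, positive and strictly convex. As $\tau$ increases over $\mathbb R$, $r_+$ decreases from $\infty$ to $0$ and $r_-$ increases from $0$ to $\infty$.*

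*(b) Each $r(\tau)$ is a limit of pairs $(R_+(g),R_-(g))$ with $g\in\mathcal G$.*

*(c) For every $g\in\mathcal G$ and $\tau\in\mathbb R$,*
$$e^\tau\big(R_+(g)-r_+(\tau)\big)+R_-(g)-r_-(\tau)\ \ge\ e^{-2|\tau|}\big(R(g-\tau)-R^*\big)\ \ge\ 0. \tag{4}$$

*Proof.* (a) We have
$$r_+(\tau)=\int_{0<\eta<1}\eta\log\big(1+e^{-\tau}(1-\eta)/\eta\big)\,d\mu\le e^{-\tau},$$
and a symmetric formula holds for $r_-$. The claims follow from overlap and from monotone and dominated convergence.

(b) Truncate $g^*+\tau$ at $\pm j$ and let $j\to\infty$, using dominated convergence. Approximate each truncation in $L^1(\mu)$ by elements of $\mathcal G$. The maps $R_\pm$ are 1-Lipschitz on $L^1(\mu)$.

(c) Put $w=e^\tau\eta+1-\eta\ge e^{-|\tau|}$. The derivative of $z\mapsto e^\tau\eta\,\ell(z)+(1-\eta)\ell(-z)$ is $w\,(\sigma(z)-\sigma(g^*+\tau))$. Hence the left side of (4) equals
$$\int w\int_{g^*}^{g-\tau}\!\int_{g^*}^{z}\sigma'(y+\tau)\,dy\,dz\,d\mu .$$
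Now use $\sigma'(y+\tau)\ge e^{-|\tau|}\sigma'(y)$, together with the same identity at $\tau=0$ for the function $g-\tau$. ∎

We now prove the theorem. Let $h^*\in\mathcal K\cap B$ attain $Z$. Apply Lemma 10 to $th^*$ with $t>R(g_1)/Z$, and let $R(g_1)\downarrow R^*$. This shows that zeros exist eventually and that $\limsup N(\hat g_{\rm pl})/\sqrt n\le R^*/Z$.

By Lemma 4(c), every subsequence has a further subsequence along which $\hat g_{\rm pl}/\sqrt n\to h\in\mathcal K$ and $N(\hat g_{\rm pl})/\sqrt n\to\nu\ge\bar N(h)$. Since $\hat R_{\rm uu}(\hat g_{\rm pl})\le0$, (1) gives
$$R^*\le\limsup R(\hat g_{\rm pl})\le U(h)\le Z\nu\le R^* .$$
Equality holds throughout, which proves both limits. ∎

### A.4 Proof of Theorem 6

Write $\hat g=\hat g_{\rm cc}$ and $\Psi_*=\inf_\tau\Psi(r(\tau))$. The function $\Psi$ is positively homogeneous and non-decreasing in each argument.

(a) Suppose $h\in\mathcal K$ has $U_\pm(h)\ge r_\pm(\tau)$, and let $t>1$. By Lemma 11(b), Lemma 10 applies to $th$ and a suitable $g_1$. Hence zeros exist eventually, and $\limsup N(\hat g)/\sqrt n\le\Psi_*$.

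We have $\hat R_\pm(\hat g)\le0$. By Lemma 4, every subsequence has a further subsequence along which
$$\hat g/\sqrt n\to h\in\mathcal K,\qquad N(\hat g)/\sqrt n\to\nu,\qquad R_\pm(\hat g)\to s_\pm\le U_\pm(h).$$
By (4),
$$e^\tau s_++s_-\ge e^\tau r_+(\tau)+r_-(\tau)\qquad\text{for all }\tau. \tag{5}$$
If $s_+=0$, then (5) fails as $\tau\to\infty$. If $s_-=0$, it fails as $\tau\to-\infty$. So $s_\pm>0$, and $\hat\tau$ converges to a finite $\tau_0$ with $(s_+,s_-)=\kappa\,r(\tau_0)$ for some $\kappa>0$. By (5) at $\tau_0$, we have $\kappa\ge1$. Therefore
$$0<\kappa\,\Psi(r(\tau_0))=\Psi(s_+,s_-)\le\bar N(h)\le\nu\le\Psi_*\le\Psi(r(\tau_0)).$$
This forces $\kappa=1$ and $\nu=\Psi_*=\Psi(r(\tau_0))$. Then (4) gives $R(\hat g-\tau_0)\to R^*$, and hence $R(\hat g-\hat\tau)\to R^*$.

This proves (a). It also shows that, almost surely, $\hat\tau$ is bounded and all its limit points minimize $\Psi(r(\tau))$.

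(b) If $q=1$, then $\bar N$ is a norm, and $\Psi$ is convex by Lemma 4(d). Suppose $\tau_1\ne\tau_2$ are both minimizers, with midpoint $\bar\tau$. Strict convexity of $r_\pm$ gives $r(\bar\tau)\le\kappa\,(r(\tau_1)+r(\tau_2))/2$ in both coordinates, for some $\kappa<1$. Then $\Psi(r(\bar\tau))\le\kappa\Psi_*<\Psi_*$, a contradiction. So the minimizer is unique, and $\hat\tau$ converges to it.

(c) Fix a bump $\psi_0$ at a point of $A_-$ that vanishes on $S_+$. Fix two bumps $\psi_1,\psi_2$ at points of $A_+$ that have disjoint supports and vanish on $S_-$. Put
$$X=U_+(-\psi_0),\qquad Y=U_-(\psi_1),\qquad Z_+=\max_{\mathcal K\cap B}U_+ .$$
When $X,Y>0$, the test function $-(r_+/X)\psi_0+(r_-/Y)\psi_1$ gives the upper bound in
$$r_+/Z_+\le\Psi(r_+,r_-)\le2^{1/q}\max\{r_+/X,\ r_-/Y\}. \tag{6}$$
The lower bound follows from the definition of $Z_+$. Choose $C$ so that $E=\{X\ge1/C,\ Z_+\le C\}$ has positive probability.

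Let $\zeta=\psi_1/P\psi_1-\psi_2/P\psi_2$ and $V=G(\zeta)$. We have $P\zeta=0$, and $\zeta h^-=0$ $P$-almost everywhere for every $h\in\mathcal K$. Thus $V$ is independent of $(U_+(h))_{h\in\mathcal K}$. On the other hand,
$$\operatorname{Cov}(Y,V)=b\,P(\psi_1^2)/P\psi_1>0 .$$
Hence $Y=\lambda V+Y_0$ with $\lambda>0$, where $V$ is independent of the pair $(Y_0,1_E)$. It follows that $\Pr(E\cap\{Y\ge M\})>0$ for every $M$.

Choose $\tau_1$ with $2^{1/q}C^2r_+(\tau_1)<r_+(T+1)$. Then choose $M$ with $r_-(\tau_1)/M\le Cr_+(\tau_1)$. On $E\cap\{Y\ge M\}$, (6) shows that every minimizer $\tau$ satisfies
$$r_+(\tau)\le C\Psi_*\le2^{1/q}C^2r_+(\tau_1)<r_+(T+1).$$
So $\hat\tau>T$ eventually on this event, and Fatou's lemma gives $\liminf\Pr(\hat\tau>T)>0$. The other tail is symmetric.

Finally, (a) and Pinsker's inequality give $\sigma(\hat g-\hat\tau)\to\eta$ in $L^2(\mu)$. When $\hat\tau>T$, the function $\hat g$ is therefore positive on all but a vanishing part of $\{\eta>\sigma(1-T)\}$. Its classification error is at least $\mu_-(\eta>\sigma(1-T))-o(1)$. Take $T$ large, and argue symmetrically when $\hat\tau<-T$. ∎

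### A.5 Proof of Corollary 7

Write $\hat g=\hat g_{\rm cc}$. A minimizer $\hat\beta$ exists because $\hat\mu_+$ and $\hat\mu_-$ have positive total masses $\pi$ and $1-\pi$.

Let $e^*=\mu\min(\eta,1-\eta)>0$. For every $g$ we have $R(g)\ge\mu(\min(\eta,1-\eta)|g|)$, so $R(\hat g-\beta)\ge e^*|\beta|-R(\hat g)$. By Lemma 4(b) and Theorem 6(a),
$$0\ge\hat R_{\rm uu}(\hat g-\hat\beta)\ge e^*|\hat\beta|-O(1)\,(1+|\hat\beta|/\sqrt n).$$
Thus $\hat\beta$ is bounded. Uniformly over bounded $\beta$, (1) gives
$$\hat R_{\rm uu}(\hat g-\beta)=R(\hat g-\beta)-U(\hat g/\sqrt n)+o(1).$$
Comparing $\hat\beta$ with $\hat\tau$ yields $R(\hat g-\hat\beta)\le R(\hat g-\hat\tau)+o(1)\to R^*$. ∎

### A.6 Proof of Theorem 8

We use the standard distance inequality for convex gradient flows (Brézis, 1973), with a moving comparison point. Here $\bar N=N=\|\cdot\|$.

Put $h_s=g_{ns}/\sqrt n$ and $F_n(h)=\hat R_{\rm uu}(\sqrt n\,h)$, so that $\dot h_s=-\nabla F_n(h_s)$. Convexity and Lemma 4(b) give
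$$\tfrac{d}{ds}\tfrac12\|h_s\|^2\le F_n(0)-F_n(h_s)\le\log2+2\Gamma(1+\|h_s\|).$$
So $h_s$ is bounded on any interval $[0,S]$, uniformly in $n$.

Let $h^*$ attain $Z$. Then $\|h^*\|=1$, and we put $v=Zh^*$. For $h\in\mathcal K$ and $t>0$,
$$Z+tU(h)=U(h^*+th)\le Z\|h^*+th\| .$$
Differentiating at $t=0$ gives $U(h)\le\langle v,h\rangle$. Also $U(v)=\|v\|^2=Z^2$.

Define the convex function $E_n(h)=F_n(h)+\langle v,h\rangle-R^*$. We claim that, for every $C$,
$$\liminf_n\inf_{\|h\|\le C}E_n(h)\ge0. \tag{7}$$
Otherwise, there is a bounded sequence $k_n$ with $E_n(k_n)\le-\epsilon<0$ along a subsequence. By Lemma 4(c), we may assume that it converges uniformly and weakly to some $h\in\mathcal K$. Then (1) gives $\liminf E_n(k_n)\ge\langle v,h\rangle-U(h)\ge0$, a contradiction.

Fix $g_1\in\mathcal G$ and let $u_s=sv+g_1/\sqrt n$. By (1) and (2), $E_n(u_s)\le R(g_1)-R^*+o(1)$ uniformly on $[0,S]$. By convexity,
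$$\tfrac d{ds}\tfrac12\|h_s-u_s\|^2=\langle u_s-h_s,\nabla E_n(h_s)\rangle\le E_n(u_s)-E_n(h_s).$$
Integrate, use (7), and let $R(g_1)\downarrow R^*$. We obtain
$$\sup_{s\le S}\|h_s-sv\|\to0,\qquad \int_0^S|E_n(h_s)|\,ds\to0 .$$

Thus $F_n(h_s)\to R^*-sZ^2$ in $L^1[0,S]$ for every $S$. These functions of $s$ are non-increasing and their limit is continuous, so the convergence is locally uniform on $(0,\infty)$. By (1),
$$R(g_{ns})=F_n(h_s)+U(h_s)+o(1)\to R^*,$$
also locally uniformly. The statements about $T_n$ follow by monotonicity. ∎

### A.7 Proof of Theorem 9

Write $|u|_k$ for the order-$k$ Sobolev seminorm and $\|u\|_1$ for the Lebesgue $L^1$ norm. Put $\gamma=k/D-1/2>0$.

**Lemma 12.** *Let $P$ have a density at most $C_0$ on $[0,1]^D$, and let $K\ge2eC_0$. There is a random variable $\Xi$ with $\mathbb E\,\Xi^2\le C$ such that, for all $u\in H^k$,*
$$\hat P|u|\le CK\|u\|_1+CK^{-\gamma}\,\Xi\,n^{-k/D}|u|_k .$$
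*The constant $C$ depends only on $D$ and $k$.*

*Proof.* We use a Calderón–Zygmund decomposition. Call a dyadic cube $Q$ *heavy* if the number $n_Q$ of sample points in it exceeds $Kn|Q|$. The unit cube is not heavy. The maximal heavy cubes are disjoint, cover the sample, and satisfy
$$Kn|Q|<n_Q\le2^DKn|Q| .$$
The rescaled Sobolev inequality gives
$$\sup_Q|u|\le C\big(|Q|^{-1}\|u\|_{L^1(Q)}+|Q|^\gamma|u|_{k,Q}\big).$$
Multiply by $n_Q/n$, sum over the maximal heavy cubes, and apply Cauchy–Schwarz to the second term. This gives the stated inequality with
$$\Xi^2=\frac1n\sum_Qn_Q^{2+2\gamma}=\frac1n\sum_{i=1}^n n_{Q(x_i)}^{1+2\gamma},$$
where $Q(x_i)$ is the maximal heavy cube containing $x_i$.

Given $x_1$, the event $n_{Q(x_1)}=j+1$ determines the volume of $Q(x_1)$, and hence the cube itself. This volume is less than $(j+1)/(Kn)$. The probability that $j$ other points fall in that cube is at most
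$$\frac{(C_0(j+1)/K)^j}{j!}\le e\,2^{-j}.$$
Hence $\mathbb E\,\Xi^2\le C$. ∎

**Step 1: a norm bound.** We place bumps on isolated points, as in Rakhlin and Zhai (2019). By Markov's inequality there is $c_0>0$ such that, with probability at least $1-\delta/3$, half of the points of each sample are farther than $2c_0n^{-1/D}$ from every other point of both samples.

Fix $\kappa\in(0,1/2)$ with $a(1-\kappa)>c$ and $d(1-\kappa)>b$. Choose $\lfloor\kappa n\rfloor$ isolated points of the first sample and $\lfloor\kappa n'\rfloor$ of the second. Center rescaled copies of one smooth bump at these points, with radius $c_0n^{-1/D}$. Give them height $M_1$ in the first sample and $-M_2$ in the second, where $M_1,M_2\in[0,M]$.

At $M_2=0$, we have $\hat R_+\ge(a(1-\kappa)-c)\log2>0$. At $M_2=M$, we have $\hat R_+\le a\log2-c\kappa M/2<0$ for large fixed $M$ and large $n$. In the same way, $\hat R_-$ changes sign between $M_1=0$ and $M_1=M$. The Poincaré–Miranda theorem gives a function with $\hat R_+=\hat R_-=0$.

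There are $O(n)$ disjoint bumps, each of squared norm $O(n^{2k/D-1})$. So on this event, for either objective,
$$\hat R_{\rm uu}(\hat g)\le0,\qquad |\hat g|_k\le C_1n^{k/D},$$
where $C_1$ does not depend on $n$.

**Step 2: such a function cannot be close to optimal.** Apply Lemma 12 to both samples and use Markov's inequality. We can fix $K$ so large that, with probability at least $1-\delta/3$,
$$(a+b)\hat P|u|+(c+d)\hat P'|u|\le C_2\|u\|_1+R^*/4\qquad\text{whenever }|u|_k\le2C_1n^{k/D}, \tag{8}$$
where $C_2$ does not depend on $n$.

Since $g^*$ is bounded, the pointwise excess loss at a value $z$ is at least a constant times $\min\{|z-g^*|,|z-g^*|^2\}$. We can therefore choose $\epsilon>0$ such that
$$R(g)<R^*+\epsilon\quad\Longrightarrow\quad\|g-g^*\|_1\le R^*/(8C_2).$$
Fix a smooth $g_1$ with $\|g_1-g^*\|_1\le R^*/(8C_2)$.

The functions $\ell(\pm(g_1+\beta))-\ell(\pm\beta)$, $\beta\in\mathbb R$, are uniformly bounded and uniformly Lipschitz. The measures $\hat\mu_\pm-\mu_\pm$ have total mass zero. By the uniform law of large numbers, with probability tending to one,
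$$\inf_\beta\hat R_{\rm uu}(g_1+\beta)\ge3R^*/4 .$$

Suppose that all these events hold and that $R(\hat g-\beta)<R^*+\epsilon$ for some $\beta$. Then $u=\hat g-\beta-g_1$ satisfies $\|u\|_1\le R^*/(4C_2)$ and, for large $n$, $|u|_k\le2C_1n^{k/D}$. Since $\ell$ is 1-Lipschitz, (8) gives
$$0\ge\hat R_{\rm uu}(\hat g)\ge\hat R_{\rm uu}(g_1+\beta)-R^*/2\ge R^*/4>0 .$$
This contradiction completes the proof. ∎
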